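# Exact time-uniform coverage for a nonparametric mean and the iterated logarithm threshold

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A sharp asymptotic confidence sequence attains its nominal coverage as a burn-in parameter $m$ tends to infinity. For the mean of iid observations with finite positive variance, we show that this limit can be removed. If the boundary is regular and of iterated logarithm order, an arbitrarily small data-driven change of the critical value makes the coverage exactly $1-\alpha$ for all $m$ beyond a threshold that depends on the distribution. The intervals use one auxiliary random number, and the corresponding test needs none. Conversely, consider confidence sets that contain Student intervals whose critical values exceed one and grow faster than $\sqrt{\log\log t}$. For a generic distribution, their coverage is not exact for any $m$.

## 1. Introduction

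A confidence sequence $(C_t(m))_{t\in\mathbb N}$ for the mean $\mu_X$ of iid observations is called asymptotically sharp if

$$\lim_{m\to\infty}\mathbb P(\mu_X\in C_t(m)\text{ for all }t\in\mathbb N)=1-\alpha .$$

We ask whether, without knowing the distribution, one can instead achieve

$$\mathbb P(\mu_X\in C_t(m)\text{ for all }t\in\mathbb N)=1-\alpha\quad\text{for all sufficiently large }m. \tag{1}$$

Limit statements of the first kind go back to Robbins and Siegmund (1970). Waudby-Smith et al. (2024) obtain them with estimated variance, and Gnettner and Kirch (2025) for a large class of boundaries. They have been made uniform over moment classes (Waudby-Smith et al., 2023), and the theory has been extended to time series (Ge and Liu, 2026; Kutta and Shao, 2026). All of these results leave an approximation error. For known variance, Lipschitz boundaries and three moments, this error is $O(m^{-1/2})$ (Nagaev, 1970; Sakhanenko, 1974). Nonasymptotic constructions (Howard et al., 2021) give an inequality in place of (1) and need prior restrictions on the distribution. At a fixed sample size, bootstrap calibration reduces the order of the error under moment and smoothness conditions (Loh, 1987; Hall and Martin, 1988), but does not remove it.

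In this paper, we prove that (1) can be achieved assuming only a finite positive variance. An open-end procedure eventually has enough data to measure how much of $\alpha$ it really spent earlier, and it can correct its later spending. We also determine when such a correction is possible. For regular boundaries and $\alpha\leqslant0.3$, arbitrarily small changes of the critical value suffice if and only if the width is of order $\sqrt{\log\log t/t}$.

Section 2 states the results for confidence sequences and Section 3 those for sequential tests. Section 4 contains the underlying theory.

## 2. Exact uniform confidence sequences for a location problem

Throughout, $\alpha\in(0,1)$ is fixed.

**Assumption $\mathcal M$.** The observations $X_1,X_2,\dots$ are iid with law $P$, mean $\mu_X$ and variance $0<\sigma_X^2<\infty$.

**Definition 2.1.** Sets $C_t(m)$, based on $X_1,\dots,X_t$ and possibly on independent randomisation, are *eventually exact* if, for every $P$ as in Assumption $\mathcal M$, the equality in (1) holds for all $m\geqslant m_0(P)$.

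By the argument of Bahadur and Savage (1956), $m_0$ must depend on $P$ if the sets are to shrink to the mean.

Let $\hat\mu_t$ and $\hat\sigma_t^2$ be the sample mean and the unbiased sample variance. We put $\hat\sigma_t=\infty$ as long as all observations are equal, and $\tilde\sigma_t=\max(\hat\sigma_t,1/t)$. We consider the open intervals

$$C_t(m)=\hat\mu_t\pm\tilde\sigma_t\cdot\hat c_t\cdot b_t,\qquad b_t=\frac{\sqrt m}{t\,\rho(t/m)}. \tag{2}$$

With a constant critical value $\hat c_t=c$, this is the form proposed by Gnettner and Kirch (2025).

**Assumption $\mathcal{BC}$.** The weight function $\rho$ is of one of two types:

- $(B_1)$ It vanishes on $(0,1)$ and is positive and continuous on $[1,\infty)$.
- $(B_2)$ It is positive and continuous on $(0,\infty)$, and $\limsup_{s\to0}s^{\gamma_1}\rho(s)<\infty$ for some $\gamma_1\in[0,1/2)$.

For a standard Wiener process $W$, the variable $Z=\sup_{s>0}\rho(s)|W(s)|$ is a.s. finite, with $(1-\alpha)$-quantile $c$. The standardised boundary $z(s)=c/(\sqrt s\,\rho(s))$ satisfies

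$$\frac{z(s)^2}{2\log\log s}\to\kappa\in(1,\infty]\qquad(s\to\infty).$$

Note that $c\,b_t=z(t/m)/\sqrt t$. Since $Z\geqslant\rho(s)|W(s)|$, we also have

$$z(s)\geqslant\Phi^{-1}(1-\alpha/2)\quad\text{for all }s. \tag{3}$$

The law of the iterated logarithm rules out limits $\kappa<1$. The weight $\rho(s)=\{(1+s)\log\log(e^e+s)\}^{-1/2}$ has $\kappa=c^2/2$, which exceeds one by Kolmogorov's integral test. The weights of Gnettner and Kirch (2025) and the normal mixture boundary of Waudby-Smith et al. (2024) have $\kappa=\infty$.

**Theorem 2.2.** *Let Assumption $\mathcal{BC}$ hold with $\kappa<\infty$, and let $\varepsilon\in(0,1)$. There are critical values $\hat c_t$, computed from $m$, $X_1,\dots,X_t$ and one independent uniform variable, such that*

$$(1-\varepsilon)c\leqslant\hat c_t\leqslant(1+\varepsilon)c\quad\text{for all }t\text{ and }m,$$

*and the intervals (2) are eventually exact.*

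To construct them, we may assume $\varepsilon\leqslant1/(16\kappa)$. Let $U$ be uniform on $[1-\varepsilon/8,1+\varepsilon/8]$, and let $J$ be a large integer depending only on $\rho,\alpha,\varepsilon$. Put

$$t_j=2^{j^2}m,\qquad\theta_j=j^{2-2\kappa},\qquad Z_J=\sup_{s\leqslant2^{J^2}}\rho(s)|W(s)| .$$

We take $\hat c_t=Ud_t$, where $d_t$ does not depend on $U$ and is defined recursively.

1. For $t\leqslant t_J$, let $d_t=c_J$, where $\mathbb P(Z_J\geqslant Uc_J)=\alpha-2\theta_J$ with $U$ independent of $W$.
2. At time $t_j$, $j\geqslant J$, cut the sample into $2^{2j-1}$ segments of length $t_{j-1}$. Run the procedure afresh on each segment, for every value $u$ of $U$, and record whether one of its intervals misses $\hat\mu_{t_j}$. Let $\hat A_j$ be the average of these indicators over the segments and over $u$.
3. For $t_j<t\leqslant t_{j+1}$, let $d_t=(1-\varepsilon/2)c$ if $\hat A_j\leqslant\alpha-2\theta_j$, and $d_t=(1+\varepsilon/2)c$ otherwise. We call stage $j$ *narrow* or *wide*, respectively.

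For the converse, let $\mathcal P_0$ be the set of laws with mean zero and finite positive variance, with the metric $\|P-Q\|=\int(1+x^2)\,|P-Q|(dx)$. Adding the point mass at zero makes it complete, so $\mathcal P_0$ is a Baire space.

**Theorem 2.3.** *Let $C_t(m)$ be any confidence sets, possibly randomised, that contain the open intervals $\hat\mu_t\pm w_t(m)\hat\sigma_t/\sqrt t$. Suppose that the constants $w_t(m)\in(1,\infty]$ satisfy $w_t(m)^2/\log\log t\to\infty$ as $t\to\infty$, for each $m$. Then, for each $m$, the laws in $\mathcal P_0$ with time-uniform coverage exactly $1-\alpha$ form a closed nowhere dense set. Consequently, for a dense $G_\delta$ set of laws, the coverage differs from $1-\alpha$ for every $m$.*

Taking $w_t(m)=\infty$ for large $t$ covers closed-end procedures and fixed-sample intervals. That special case is related to the bounded completeness results of Hoeffding (1977). Both theorems are proved in Section 4. Together they give the following characterisation.

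**Corollary 2.4.** *Let $\alpha\leqslant0.3$, $0<\varepsilon\leqslant0.03$, and let Assumption $\mathcal{BC}$ hold. Critical values $\hat c_t\in[(1-\varepsilon)c,(1+\varepsilon)c]$ that make (2) eventually exact exist if and only if $\kappa<\infty$.*

**Proof.** Sufficiency is Theorem 2.2. If $\kappa=\infty$, apply Theorem 2.3 with $w_t(m)=(1-\varepsilon)z(t/m)$, which exceeds one by (3). □

A boundary with $\kappa=\infty$ can still be made exact if its late intervals may be shortened.

**Corollary 2.5.** *Let Assumption $\mathcal{BC}$ hold, and let $\varepsilon\in(0,1)$ and $s_0\geqslant1$. There are eventually exact randomised intervals (2) with $\hat c_t\leqslant(1+\varepsilon)c$ for all $t$ and $\hat c_t\geqslant(1-\varepsilon)c$ for $t\leqslant s_0m$.*

**Proof.** Only $\kappa=\infty$ needs an argument. Let $\chi$ be continuous and nondecreasing, zero up to $s_0$ and one from $s_0+1$ on. Put

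$$\rho_\lambda(s)=\max\Big\{\rho(s),\ \lambda\chi(s)\big/\sqrt{s\log\log(e^e+s)}\Big\}.$$

As $\lambda\downarrow0$, the corresponding supremum decreases to $Z$. Its quantile $c_\lambda$ tends to $c$, because the quantiles of $Z$ are unique (see Section 4). The index of $\rho_\lambda$ is $c_\lambda^2/(2\lambda^2)$, which lies in $(1,\infty)$ for small $\lambda$. Choose such a $\lambda$ with $c_\lambda\leqslant(1+\varepsilon/3)c$, and apply Theorem 2.2 to $\rho_\lambda$ with tolerance $\varepsilon/3$. □

## 3. Connection to sequential testing problems and similar tests

When testing $H_0(\mu):\mu_X=\mu$, the mean is known under the null hypothesis, and randomisation becomes unnecessary. In steps 1–3, put $U\equiv1$, replace $\tilde\sigma_t$ by $\hat\sigma_t$, and replace $\hat\mu_{t_j}$ in step 2 by $\mu$. This gives the tests

$$\varphi_t(m;\mu)=\mathbb 1\{|\hat\mu_t-\mu|\geqslant\hat\sigma_t\cdot d_t\cdot b_t\}.$$

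Here $\hat A_j$ is the proportion of segments on which the test rejects. With $Y=(X_1-\mu_X)/\sigma_X$, define the Lindeberg fraction

$$\Lambda_m=\mathbb E\big[Y^2\min(1,|Y|/\sqrt m)\big].$$

It decreases to zero under Assumption $\mathcal M$.

**Theorem 3.1.** *Let Assumptions $\mathcal M$ and $\mathcal{BC}$ hold with $\kappa<\infty$, and let $J$ be sufficiently large, depending only on $\rho,\alpha,\varepsilon$.*

*(a) If $\mu_X=\mu$, then for all $m\geqslant m_0(P)$*

$$\mathbb P(\varphi_t(m;\mu)=1\text{ for some }t\in\mathbb N)=\alpha. \tag{4}$$

*(b) In case $(B_1)$ there is a $\delta>0$, independent of $P$ and $m$, such that (4) holds whenever $\mu_X=\mu$ and $\Lambda_m\leqslant\delta$. In particular, $\mathbb E|Y|^3\leqslant\delta\sqrt m$ suffices.*

*(c) If $\mu_X\neq\mu$, the test rejects with probability one for every $m$.*

Part (c) follows from the strong law of large numbers, since $b_t\to0$ and $d_t$ is bounded. The other parts are proved in Section 4.

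By (b), one non-randomised power-one test has exactly the same rejection probability on a whole nonparametric null class, which includes skewed and lattice laws. Inverting the tests gives non-randomised eventually exact confidence sets. They need not be intervals, but they lie between $\hat\mu_t\pm(1-\varepsilon)\hat\sigma_tcb_t$ and $\hat\mu_t\pm(1+\varepsilon)\hat\sigma_tcb_t$.

## 4. Underlying theory

Without loss of generality, let $\mu_X=0$. Write $S_t=\sum_{i\leqslant t}X_i$, $V_t^2=\sum_{i\leqslant t}X_i^2$ and $T_t=\sqrt t\,\hat\mu_t/\hat\sigma_t$. If $\hat\sigma_t<\infty$ and $w>0$, then

$$|T_t|\geqslant w\iff S_t^2\geqslant\frac{w^2t}{t-1+w^2}\,V_t^2. \tag{5}$$

We first need a uniform, maximal form of the self-normalised moderate deviation theorem of Shao (1997). The truncation in its proof follows that paper and Griffin and Kuelbs (1989).

**Lemma 4.1.** *For $\eta\in(0,1)$ there are $\delta>0$ and $C<\infty$, depending only on $\eta$ and $\alpha$, such that the following holds whenever $\Lambda_m\leqslant\delta$, $w\geqslant1$ and $N\geqslant n\geqslant mw^2$.*

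*(a) We have*

$$\mathbb P\Big(\max_{n\leqslant t\leqslant N}|T_t|\geqslant w\Big)\leqslant C\,(1+\log(N/n))\,e^{-(1-\eta)w^2/2}.$$

*(b) If $N\geqslant Cn$, and $E\in\sigma(U,X_1,\dots,X_n)$ has probability at least $1-\alpha$, then*

$$\mathbb P\Big(E,\ \max_{n<t\leqslant N}|T_t|\geqslant w\Big)\geqslant C^{-1}\min\big\{1,\ \log(N/n)\,e^{-(1+\eta)w^2/2}\big\}.$$

**Proof.** By scale invariance, let $\sigma_X=1$. We choose $\gamma>0$ small in terms of $\eta$, and choose $\delta$ last. Since $\Lambda_m\geqslant3/(8\sqrt m)$, a small $\delta$ forces $m$ to be large.

(a) It suffices to treat $N=2n$. Put $x=n/w^2\geqslant m$ and $X_i'=X_i\mathbb 1\{|X_i|\leqslant\gamma\sqrt x\}$, with partial sums $S_t'$. From $\Lambda_x\leqslant\delta$ we get

$$\mathbb P(X_1'\neq X_1)\leqslant\frac{\delta}{\gamma^3x},\quad|\mathbb EX_1'|\leqslant\frac{\delta}{\gamma^2\sqrt x},\quad\mathbb E(X_1')^2\geqslant1-\frac\delta\gamma,\quad\mathbb E(X_1')^4\leqslant\delta x.$$

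By Chernoff's bound, at least $\gamma^2w^2$ of the first $2n$ observations are truncated with probability at most $(2e\delta/\gamma^5)^{\gamma^2w^2}$. By the maximal lower tail inequality for the nonnegative summands $(X_i')^2$, the probability that $V_t^2<(1-2\gamma)t$ for some $t\in[n,2n]$ is at most $\exp(-\gamma^2w^2/(4\delta))$. Both bounds are below $e^{-w^2}$ for small $\delta$.

Outside these two events, the Cauchy–Schwarz inequality gives $|S_t-S_t'|\leqslant\gamma wV_t$. If also $|T_t|\geqslant w$, then $|S_t|\geqslant(1-\gamma)wV_t$ by (5), and hence

$$|S_t'-\mathbb ES_t'|\geqslant(1-2\gamma)wV_t-\gamma w\sqrt t\geqslant(1-4\gamma)w\sqrt t .$$

Cover $[n,2n]$ by $\lceil1/\gamma\rceil$ ranges whose endpoints have ratio at most $1+\gamma$. On each range, Bernstein's maximal inequality bounds the probability of the last event by $2\exp\{-(1-4\gamma)^2w^2/(2+4\gamma)\}$. This proves (a).

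(b) Choose $a\geqslant2(1+3\gamma)$ with $1-\Phi(a)\geqslant2e^{-(1+\gamma)a^2/2}$. Along any sequence of laws and sample sizes $l$ with $\Lambda_l\to0$, Lindeberg's condition holds. Then $S_l/\sqrt l$ is asymptotically standard normal and $V_l^2/l\to1$ in probability. So, for small $\delta$ and all $l\geqslant m$,

$$\mathbb P\big(S_l\geqslant a\sqrt l,\ V_l^2\leqslant(1+\gamma)l\big)\geqslant e^{-(1+\gamma)a^2/2},\qquad\mathbb P(\hat\sigma_l=\infty)\leqslant\frac{1-\alpha}6. \tag{6}$$

For a large integer $R$, let $n_i=R^in$ for $0\leqslant i\leqslant\lfloor\log_R(N/n)\rfloor$, and put

$$G_i=\{|S_{n_{i-1}}|\leqslant\gamma\sqrt{n_i},\ V_{n_{i-1}}^2\leqslant\gamma n_i,\ \hat\sigma_{n_{i-1}}<\infty\}.$$

By (6) and Markov's inequality, $\mathbb P(G_i^c)\leqslant(1-\alpha)/3$.

Split $(n_{i-1},n_i]$ into $K=\lceil(1+3\gamma)^2w^2/a^2\rceil\leqslant w^2$ blocks whose lengths differ by at most one. Each has length at least $m$. Let $B_i$ be the event that the first event in (6) occurs on every block. Then

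$$\mathbb P(B_i)\geqslant e^{-(1+\gamma)Ka^2/2}\geqslant e^{-a^2}e^{-(1+\eta)w^2/2}.$$

On $B_i$, for large $R$,

$$S_{n_i}-S_{n_{i-1}}\geqslant a\sqrt{K(n_i-n_{i-1}-K)}\geqslant(1+2\gamma)w\sqrt{n_i}.$$

On $B_i\cap G_i$ we thus have $S_{n_i}\geqslant(1+\gamma)w\sqrt{n_i}$ and $V_{n_i}^2\leqslant(1+2\gamma)n_i$. By (5), $|T_{n_i}|\geqslant w$.

Let $p$ be the probability that $E$ occurs and $|T_{n_i}|\geqslant w$ for some $i\geqslant1$. Decompose according to the first such $i$. Since $B_i$ is independent of $U,X_1,\dots,X_{n_{i-1}}$,

$$p\geqslant\sum_{i\geqslant1}\mathbb P(B_i)\Big(\frac{2(1-\alpha)}3-p\Big).$$

Hence $p\geqslant\frac{1-\alpha}3\min\{1,\sum_i\mathbb P(B_i)\}$, which proves (b). □

We next check that the critical values stay within the tolerance. By Prékopa's theorem, the distribution functions of $Z$ and $Z_J$ are log-concave. They never reach one, so they are strictly increasing where positive, and their quantiles are unique. Moreover, $Z_J$ is the norm of a centred Gaussian element of a separable Banach space. Its distribution function is therefore positive, and hence continuous, on $(0,\infty)$. So $c_J$ is well defined for large $J$.

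Since $Z_J\uparrow Z$, the $(1-\alpha+2\theta_J)$-quantile $q_J$ of $Z_J$ tends to $c$. Also $|q_J/c_J-1|\leqslant\varepsilon/8$. Hence $|Uc_J/c-1|\leqslant\varepsilon$ for large $J$. After time $t_J$,

$$\frac{\hat c_t}{c}\in[1-\varepsilon,1-\varepsilon/4]\ \text{ in narrow stages},\qquad\frac{\hat c_t}{c}\in[1+\varepsilon/4,1+\varepsilon]\ \text{ in wide stages}. \tag{7}$$

For either construction, let $\tau$ be the first time at which the true mean is excluded, and put $A_j=\mathbb P(\tau\leqslant t_j)$.

**Proposition 4.2.** *Let $\kappa<\infty$. There are $J_0$ and $\delta>0$, depending only on $\rho,\alpha,\varepsilon$, such that $\mathbb P(\tau<\infty)=\alpha$ whenever $J\geqslant J_0$, $\Lambda_m\leqslant\delta$ and the following conditions hold:*

- *$(F_1)$ $\theta_J\leqslant\alpha-A_J\leqslant3\theta_J$.*
- *$(F_2)$ $\mathbb P(|\hat A_j-A_{j-1}|\geqslant\theta_j)\leqslant2^{-j/2}$ for all $j\geqslant J$.*
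- *$(F_3)$ In the case of the intervals (2), $\mathbb P(\tilde\sigma_t\neq\hat\sigma_t\text{ for some }t>t_j)\leqslant2^{-j}$ for all $j\geqslant J$.*

**Proof.** We use Lemma 4.1 with $\eta=\varepsilon/8$. All $o$-terms in this proof refer to a growing stage index and are uniform in $P$ and $m$.

Let $r_j=\alpha-A_j$ be the unspent level and $p_j=r_j-r_{j+1}$ the amount spent in stage $j$. For $t_j<t\leqslant t_{j+1}$ we have $z(t/m)^2/2=(2\kappa+o(1))\log j$, and $\log(t_{j+1}/t_j)=O(j)$. By Lemma 4.1(a), (7) and $\varepsilon\leqslant1/(16\kappa)$, for all $j\geqslant J$,

$$p_j\leqslant j^{\,1-2\kappa(1-\varepsilon)^2(1-\eta)+o(1)}\leqslant\theta_j\,j^{-1/2}. \tag{8}$$

If $r_{j-1}\leqslant\theta_j$, then stage $j$ is narrow with probability at most $2^{-j/2}$, by $(F_2)$. Since $(1+\varepsilon/4)^2(1-\eta)\geqslant1+\varepsilon/4$, the same argument gives

$$p_j\leqslant\theta_j\,j^{-1-\varepsilon/4}+2^{-j/2}\qquad\text{if }r_{j-1}\leqslant\theta_j. \tag{9}$$

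*The level is never exceeded.* Fix $k\geqslant J$. Let $i$ be the largest index in $[J,k]$ with $r_i\geqslant\theta_{i+1}$, which exists by $(F_1)$. Then (9) applies for $i+2\leqslant j\leqslant k$. Using (8) for stages $i$ and $i+1$, we get

$$r_k\geqslant\theta_{i+1}-2\theta_i\,i^{-1/2}-\sum_{j\geqslant i+2}\big(\theta_jj^{-1-\varepsilon/4}+2^{-j/2}\big)=\theta_i(1+o(1)).$$

This is positive if $J_0$ is large. Hence $\mathbb P(\tau<\infty)\leqslant\alpha$.

*The level is exhausted.* Suppose that $\lim_jr_j>0$. By $(F_1)$ there is then a largest $i\geqslant J$ with $r_i\leqslant3\theta_i$. For $j\geqslant i+2$ we have $r_{j-1}>3\theta_j$, so stage $j$ is wide with probability at most $2^{-j/2}$. Together with $(F_3)$, this shows that outside an event of probability $O(2^{-i/2})$, all these stages are narrow and use $\hat\sigma_t$.

Apply Lemma 4.1(b) with

$$n=t_{i+2},\qquad N=t_{2i},\qquad E=\{\tau>n\},\qquad w=(1-\varepsilon/4)\max_{n<t\leqslant N}z(t/m).$$

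The first part of the proof gives $\mathbb P(E)\geqslant1-\alpha$. Further, $\log(N/n)$ is of order $i^2$, and $(1-\varepsilon/4)^2(1+\eta)\leqslant1-\varepsilon/4$. By (7),

$$\mathbb P(n<\tau<\infty)\geqslant C^{-1}\min\{1,\theta_i\,i^{\varepsilon/4}\}-O(2^{-i/2})>3\theta_i$$

if $J_0$ is large. This is more than $r_i$, contradicting the first part. □

**Proof of Theorem 3.1(a) and (b).** Here $\hat A_j$ is the mean of $2^{2j-1}$ independent Bernoulli variables with parameter $A_{j-1}$. Chebyshev's inequality gives $(F_2)$ for large $J$, whatever $P$ and $m$ are.

Since $Z_J$ has a continuous law, $(F_1)$ follows for large $m$ from

$$\max_{t\leqslant t_J}\frac{\rho(t/m)|S_t|}{\sqrt m\,\hat\sigma_t}\xrightarrow{\ \mathcal D\ }Z_J. \tag{10}$$

In case $(B_2)$, this is Theorem 4.1 of Gnettner and Kirch (2025), applied to $\rho$ cut off at $2^{J^2}$. That theorem gives (10) under Assumption $\mathcal M$ for any strongly consistent variance estimator.

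In case $(B_1)$, (10) holds along every sequence of laws and values of $m$ with $\Lambda_m\to0$. Indeed, Lindeberg's condition yields both the functional central limit theorem and $\max_{m\leqslant t\leqslant t_J}|\hat\sigma_t/\sigma_X-1|\to0$ in probability. So $(F_1)$ holds as soon as $\Lambda_m$ is below a constant. Proposition 4.2 now gives both assertions. □

**Proof of Theorem 2.2.** Fix $P$. The convergence (10) also holds with $\tilde\sigma_t$, so $(F_1)$ holds for large $m$.

The sample variance dominates the U-statistic with kernel $\min\{(x-y)^2/2,B\}$. Taking $B$ large and applying Hoeffding's inequality gives

$$\mathbb P(\hat\sigma_t<\sigma_X/2)\leqslant e^{-at} \tag{11}$$

for some $a=a(P)>0$. This implies $(F_3)$ for large $m$.

For $(F_2)$, put $n=t_{j-1}$ and let $G$ be the distribution function of $U$. On segment $r$, compute

$$M_r(y)=\max_{t\leqslant n}\frac{|\hat\mu_t-y|}{\tilde\sigma_td_tb_t}.$$

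Then $\hat A_j$ is the average of the $G(M_r(\hat\mu_{t_j}))$. The variables $G(M_r(0))$ are iid with mean $A_{j-1}$. By Chebyshev's inequality, for large $J$, their average differs from $A_{j-1}$ by less than $\theta_j/2$ except with probability $2^{-j}$.

Call a segment regular if $\sqrt t/\tilde\sigma_t\leqslant2\sqrt n/\sigma_X$ for all $t\leqslant n$. For $t\leqslant n^{1/4}$ this inequality holds once $m\geqslant\sigma_X^8$, because $\tilde\sigma_t\geqslant1/t$. For larger $t$ we use (11). Thus, for large $m$ and all $j\geqslant J$, a segment is irregular with probability at most $4^{-j}$. The proportion of irregular segments then exceeds $2^{-j}$ with probability at most $2^{-j}$.

On a regular segment, (3) shows that $G\circ M_r$ is Lipschitz with constant $C\sqrt n/\sigma_X$, where $C$ depends only on $\alpha$ and $\varepsilon$. Also,

$$\mathbb P\big(|\hat\mu_{t_j}|>2^{-j/2}\sigma_X/\sqrt n\big)\leqslant2^{1-j}.$$

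So, except with probability $4\cdot2^{-j}$,

$$|\hat A_j-A_{j-1}|<\theta_j/2+C2^{-j/2}+2^{-j}.$$

This gives $(F_2)$ for a choice of $J$ that does not depend on $P$. Proposition 4.2 completes the proof. □

We turn to the converse. Fix $m$ and let $\tau$ be the first $t$ with $0\notin C_t(m)$. On $\{\tau<\infty\}$ we have $\tau\geqslant2$ and $|T_\tau|\geqslant w_\tau(m)>1$. By (5),

$$S_\tau^2>V_\tau^2\quad\text{on }\{\tau<\infty\}. \tag{12}$$

Write $Q(\cdot)$ and $\mathbb E_Q$ for iid sampling from $Q$, and put

$$H_t=t+V_t^2,\qquad g_k(Q)=\mathbb E_Q[\min(4^k,H_\tau);\,\tau<\infty].$$

As in Bahadur and Savage (1956), a drift can be hidden by compensating it with a rare outlier. The next lemma uses this to show that a locally exact procedure can spend very little at late times.

**Lemma 4.3.** *In the setting of Theorem 2.3, let $P\in\mathcal P_0$ have variance one and support in $[-B,B]$. Suppose that $Q(\tau<\infty)=\alpha$ on a neighbourhood of $P$. Then there are a smaller neighbourhood $\mathcal N$ and a $k_0$ such that, for all $Q\in\mathcal N$ and $k\geqslant k_0$,*

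$$Q\big(2^{k/2}\leqslant\tau<\infty,\ 4^k\leqslant H_\tau<4^{k+1}\big)\leqslant k^{-5}4^{-k}g_k(Q). \tag{13}$$

**Proof.** Let $\|Q-P\|\leqslant1/2$. The function $f(y)=e^{y-y^2}$ satisfies

$$|f(y)-1|\leqslant2\min(1,|y|),\qquad|f(y)-1-y|\leqslant2y^2.$$

For small $v\neq0$, let $Q_v$ have $Q$-density proportional to $f(vx)$. Uniformly in $Q$, the normalising constant is $1+O(v^2)$, the mean of $Q_v$ is $O(|v|)$, and $\|Q_v-Q\|=O(\|Q-P\|+|v|)$.

Mix $Q_v$ with an atom of mass $K_0v^2$, placed so that the mixture $\tilde Q$ has mean zero. Then $\|\tilde Q-Q_v\|=O(K_0v^2+1/K_0)$. Choose $K_0$ large, and then $\mathcal N$ and $v_0$ small. For $Q\in\mathcal N$ and $0<|v|\leqslant v_0$, the law $\tilde Q$ lies in the given neighbourhood. It also satisfies $\tilde Q(dx)\geqslant e^{-Kv^2}f(vx)\,Q(dx)$ for a constant $K\geqslant1$. Hence

$$\alpha=\tilde Q(\tau<\infty)\geqslant\mathbb E_Q\big[e^{vS_\tau-Kv^2H_\tau};\,\tau<\infty\big].$$

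Averaging over $\pm v$ and subtracting $Q(\tau<\infty)=\alpha$ gives

$$\mathbb E_Q[F;\,\tau<\infty]\leqslant0,\qquad F=\cosh(vS_\tau)\,e^{-Kv^2H_\tau}-1. \tag{14}$$

Take $v=2^{-k}\sqrt{\log k}$ and $L=4K+8$. We always have $F\geqslant-K(\log k)\min(1,4^{-k}H_\tau)$.

On the event in (13), the growth assumption gives $w_\tau(m)^2\geqslant10L^2\log k$ for large $k$. If also $V_\tau^2\geqslant\tau/4$, then (5) yields

$$S_\tau^2\geqslant5L^2(\log k)V_\tau^2\geqslant L^2(\log k)H_\tau .$$

So $v|S_\tau|\geqslant L\log k$, while $Kv^2H_\tau\leqslant4K\log k$. Hence $F\geqslant k^8/2-1\geqslant k^7$. By (14), this part of the event has probability at most $Kk^{-7}(\log k)4^{-k}g_k(Q)$.

On the remaining part, $V_t^2<t/4$ for some $t>4^k/2$. Since $\mathbb E_Q\min(X_1^2,B^2)\geqslant1/2$, Hoeffding's inequality bounds its probability by $\sum_{t>4^k/2}e^{-t/(8B^4)}$. As $g_k(Q)\geqslant\alpha$, (13) follows. □

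**Proof of Theorem 2.3.** The maps $Q\mapsto Q(\tau\leqslant n)$ are continuous. Each law has a neighbourhood on which $\Lambda_{m'}\leqslant\delta$ for some fixed $m'$. Apply Lemma 4.1(a) there, with $\eta=1/2$ and $w^2=8\log k$ on the ranges $[2^k,2^{k+1}]$. This shows that $Q(n<\tau<\infty)\to0$ locally uniformly. Thus $Q\mapsto Q(\tau<\infty)$ is continuous, and the set where it equals $\alpha$ is closed.

Suppose that this set has an interior point. Compactly supported laws are dense in $\mathcal P_0$, as one sees by truncating and then reweighting the two half-lines. After rescaling, we may therefore assume the hypotheses of Lemma 4.3. We derive a contradiction in three steps.

*Step 1: errors occur early under $P$.* Under $P$ we have $H_\tau\leqslant(1+B^2)\tau$, so the restriction $\tau\geqslant2^{k/2}$ in (13) is automatic for large $k$. Since $4^{-k}g_k(P)$ is nonincreasing, summing (13) gives

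$$P(\tau<\infty,\ H_\tau\geqslant4^k)\leqslant k^{-4}4^{-k}g_k(P).$$

Hence $g_{k+1}(P)\leqslant(1+3k^{-4})g_k(P)$, and so $\mathbb E_P[H_\tau;\tau<\infty]<\infty$. In particular, $D=\mathbb E_P[\tau;\tau<\infty]$ is finite.

*Step 2: symmetric outliers.* Fix a small $\beta>0$ and let $p\downarrow0$. Put

$$x=\beta/\sqrt p,\qquad\ell=\log(1/p),\qquad n=\lfloor1/(p\ell^2)\rfloor .$$

For $q\in\{p,2p\}$, let $Q^q=(1-q)P+\frac q2(\delta_x+\delta_{-x})$, where $\delta_x$ is the point mass at $x$. Both laws lie in $\mathcal N$ for small $\beta$ and $p$. We call the values $\pm x$ outliers.

By exactness, the $Q^q$-probability that $\tau<\infty$ with an outlier among $X_1,\dots,X_\tau$ equals

$$\mathbb E_P[1-(1-q)^\tau;\,\tau<\infty]=qD+o(p). \tag{15}$$

Consequently, $4^{-k}g_k(Q^p)=O(4^{-k}+p)$ uniformly in $k$. If $n<\tau<\infty$, then $n<H_\tau\leqslant(1+x^2)\tau\leqslant\tau^3$. So this event is covered by the events in (13) with $4^{k+1}>n$, and

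$$Q^p(n<\tau<\infty)=O\big(\ell^{-4}(n^{-1}+p)\big)=o(p). \tag{16}$$

Let $a_1$ be the $Q^p$-probability that $\tau\leqslant n$ with exactly one outlier up to time $\tau$. Let $a_2$ be the same probability with at least two outliers. By (15) and (16),

$$a_1+a_2=pD+o(p).$$

On a path of length at most $n$ with $j$ outliers, the likelihood ratio of $Q^{2p}$ to $Q^p$ is at least $2^j(1-2pn)$. So (15) with $q=2p$ gives $2a_1+4a_2\leqslant2pD+o(p)$. It follows that

$$a_1=pD+o(p). \tag{17}$$

*Step 3: one-sided outliers.* Put $v=px/(1-p)$, so that $v^2/p\to\beta^2$, and define

$$Q_\pm(dy)=(1-p)(1\pm vy)\,P(dy)+p\,\delta_{\mp x}(dy).$$

These laws are centred, lie in $\mathcal N$, and average to $Q^p$. We bound

$$\alpha=\tfrac12\{Q_+(\tau<\infty)+Q_-(\tau<\infty)\}$$

from below by keeping only paths with at most one outlier.

On a path with exactly one outlier, the average of the two likelihood ratios with respect to $Q^p$ is $\prod(1\pm vX_i)$. The product runs over the other observations, and the sign is determined by the outlier. By Hoeffding's maximal inequality, the partial sums of the non-outliers stay within $\pm\sqrt n\,\ell^{3/4}$ up to time $n$, except with $Q^p$-probability $o(p)$. Since $v\sqrt n=O(1/\ell)$, the product is then at least $1-o(1)$. By (17), these paths contribute at least $pD+o(p)$.

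Paths without outliers contribute $\mathbb E_P[(1-p)^\tau\Pi;\tau<\infty]$, where

$$\Pi=\frac12\prod_{i\leqslant\tau}(1+vX_i)+\frac12\prod_{i\leqslant\tau}(1-vX_i)\geqslant\prod_{i\leqslant\tau}(1-v^2X_i^2).$$

On $\{\tau<\infty\}$, pointwise,

$$\frac{(1-p)^\tau\Pi-1}{p}\to\frac{\beta^2}2(S_\tau^2-V_\tau^2)-\tau .$$

The left side is bounded below by $-CH_\tau$ for a constant $C$, which is integrable by Step 1. Add the two contributions, subtract $\alpha=P(\tau<\infty)$ and divide by $p$. Fatou's lemma then gives

$$0\geqslant\frac{\beta^2}2\,\mathbb E_P[S_\tau^2-V_\tau^2;\,\tau<\infty].$$

This contradicts (12), so the set is nowhere dense. The last assertion of the theorem follows from Baire's theorem. □

## 5. Discussion and outlook

For the mean of iid observations with finite positive variance, the coverage error of an open-end procedure can be made exactly zero after a finite burn-in. The iterated logarithm is known as the smallest possible order of the width. Among the boundaries of Corollary 2.4, it is also the only order at which small adjustments can achieve exact coverage. In spirit, this resembles the two-stage procedure of Stein (1945), where sequential sampling yields an exact property that no fixed sample can provide.

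The construction combines $\alpha$-spending (Lan and DeMets, 1983) with calibration by estimated coverage (Loh, 1987). Feedback on coverage also appears in Gibbs and Candès (2021), where the target is a long-run error frequency rather than the probability of ever making an error.

Exactness here concerns the infinite horizon. Our constants are not optimised, the feedback starts late, and we claim no improvement over short horizons. Theorem 2.3 shows that, within its class of procedures, the correction cannot be completed by any deterministic time.

Two questions remain open. The converse uses perturbations that are small only in the second moment, so higher moments may allow exact calibration of wider boundaries, such as the normal mixture. It would also be of interest to extend Theorem 2.2 to time series, where the segments in step 2 are dependent.
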